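# The Work Function Is Not Enough for Randomized Metrical Task Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm for the Metrical Task Systems (MTS) problem is *work-based* if its distribution is a function of the current work vector. Abernethy, Bartlett, Buchbinder and Stanton built their regularization approach on such algorithms, and conjectured that one of them is optimal on every metric. We show that the conjecture fails by an unbounded factor. We construct $n$-point metrics that admit an $O(\log^{16/15} n)$-competitive algorithm, but on which every work-based algorithm has ratio $\Omega(\log^{17/15} n)$. In particular, no regularized or perturbed leader on the work vector is within a constant factor of optimal on these metrics.

## 1 Introduction

Picture a dispatcher who manages a fleet of trucks on a ring road with a great many lanes. Delays keep appearing, and moving a truck is costly. A board shows, for every lane and milepost, the least that a truck could have paid so far to be there now. Can the dispatcher place the fleet well by looking only at the board?

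The dispatcher faces a *metrical task system* [2]. An algorithm moves among the $n$ states of a metric space. In each round it sees a cost for every state, and pays for its movement and for the state it selects. It is judged by its *competitive ratio* against the best schedule in hindsight. The fleet is the distribution of a randomized algorithm, and the board is the *work vector*.

The work vector contains everything about the past that affects the future of the offline optimum. Abernethy, Bartlett, Buchbinder and Stanton [1] treated it as the cumulative loss of an experts problem, and chose a distribution by minimizing a regularized objective. Their Conjecture 1 asserts that nothing is lost by keeping only this vector: some optimal randomized algorithm is work-based. We disprove it.

### Prior Work

Work functions suffice in several basic settings. Together with the algorithm's own state they give the optimal deterministic ratio $2n-1$ for MTS [2], and, by a recent preprint, the optimal ratio for $k$-server [3]. An optimal randomized paging algorithm is determined by the work function [4, 5]. The work-based algorithm of [1] has ratio $\ln n+O(\log\log n)$ on the uniform metric. Work-based algorithms have also been studied under the name *stable* algorithms; see [6].

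For general metrics, the polylogarithmic bounds of [7, 8] were improved to $O(\log^2 n)$ using mirror descent [9, 10, 11]. Bubeck, Coester and Rabani [12] showed that some metrics require $\Omega(\log^2 n)$. This refutes the second conjecture of [1], that some regularizer always gives $O(\log n)$. It does not bear on the first, since the bound applies to all algorithms. It also leaves open whether some regularizer is nearly optimal for each metric, as happens in online convex optimization [13].

We know of no earlier asymptotic separation between work-based and unrestricted MTS algorithms. The closest result concerns nested convex body chasing in $\mathbb R^d$. Bubeck, Klartag, Lee, Li and Sellke [14] show that memoryless selectors have ratio $\Omega(d)$ in a Hausdorff-distance formulation, whereas $O(\sqrt{d\log d})$ is possible with memory. Their contrast between many tiny requests and a few large ones, where concentration of measure helps, also underlies our result.

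### Our Contributions

**Theorem 1.** *For infinitely many $n$ there is an $n$-point metric on which some randomized MTS algorithm is $O(\log^{16/15}n)$-competitive, while every work-based algorithm has competitive ratio $\Omega(\log^{17/15}n)$.*

The lower bound assumes nothing about the map from work vectors to distributions. It therefore covers the template of [1] with any regularizer and any Lipschitz penalty. It also covers any algorithm whose state is a function of the work vector and a random seed, since the marginals of such an algorithm form a work-based algorithm of no greater cost.

Section 2 constructs the metric and proves the lower bound. The space resembles those of Laakso [15], and the idea of gaining at each scale by following the least advanced branch comes from [12]. The new ingredients are a random code that sets the distances between branches, and an integration by parts that is valid only for work-based algorithms. Section 3 gives the better algorithm. Its core is a lazy form of exponential weights.

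### 1.1 Preliminaries

Let $\delta$ be a metric on $n$ states, and let $\mathrm{dist}$ be the Earth Mover Distance on the simplex $\Delta_n$. This distance is jointly convex, and $h\cdot(\mathbf p-\mathbf p')\le\mathrm{dist}(\mathbf p,\mathbf p')$ for every 1-Lipschitz $h$.

**The randomized MTS problem.** An algorithm starts at a state $i_0$. On receiving a *request* $\mathbf c^t\in\mathbb R^n_+$, it chooses $\mathbf p^t\in\Delta_n$ and pays $\mathrm{dist}(\mathbf p^{t-1},\mathbf p^t)+\mathbf p^t\cdot\mathbf c^t$. It is $C$-competitive if its total cost never exceeds $C\cdot\mathrm{OPT}+\beta$, where $\beta$ does not depend on the requests.

**The work function.** Put $W^0(i)=\delta(i_0,i)$ and
$$W^t(i)=\min_j\{W^{t-1}(j)+c^t_j+\delta(i,j)\}.$$
Then $\mathrm{OPT}=\min_iW^t(i)$. An algorithm is work-based if $\mathbf p^t=\mathbf p(W^t)$ for a fixed function $\mathbf p$.

**Parameters.** Throughout, $g$ is a sufficiently large even integer, implied constants are absolute, and
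$$L=g^5,\quad \eta=g^{-5},\quad \Lambda=g^3,\quad \Gamma=g^6,\quad d=g^9,\quad m=2^{g^{10}},\quad J=8^d .$$

**Concentration.** Let $Y=\{0,\pi/2,\pi,3\pi/2\}^d$, with normalized Hamming distance $H$. Write $\bar h$ for the mean of $h$ under the uniform distribution. We use McDiarmid's inequality [16]: if $h$ is a function of $M$ independent coordinates and is 1-Lipschitz for the normalized Hamming distance, then $\Pr[h-\bar h>t]\le e^{-2Mt^2}$.

## 2 The Limits of the Work-Based Framework

### 2.1 A Metric Built from a Random Code

Each *label* $e\in[m]$ receives a codeword $(y_0(e),\dots,y_{\Lambda-1}(e))\in Y^\Lambda$, with entries $y_{ba}(e)$ for $a\in[d]$. We need a covering property for the lower bound and a list-recovery property for the upper bound.

**Lemma 1.** *The codewords can be chosen so that both of the following hold.*

*(a) For every $\theta\in\mathbb R^{\Lambda d}$, some label $e$ has $\sum_{b,a}\cos(\theta_{ba}-y_{ba}(e))\ge g^{11}/5$.*

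*(b) If $u_0,\dots,u_{\Lambda-1}:Y\to[0,1]$ are 1-Lipschitz and each $\bar u_b\le 2/g$, then fewer than $J$ labels have $\sum_bu_b(y_b(e))>4\Lambda/g$.*

*Proof.* Choose the codewords independently and uniformly.

For (a), fix $\theta$ and $e$. The $g^{12}$ cosines are independent, with mean $0$ and variance $1/2$. Divide them into $g^{10}/4$ groups of size $4g^2$. By the Berry–Esseen theorem, each group sums to at least $g$ with probability at least $1/8$. So the total is at least $g^{11}/4$ with probability at least $m^{-3/4}$, and all labels fail with probability at most $\exp(-m^{1/4})$. Take a union bound over a grid with $g^2$ values per angle. Rounding to this grid changes a sum by at most $\pi g^{10}$.

For (b), round each $u_b$ down to multiples of $1/g$. There are at most $(g+1)^{\Lambda4^d}=o(m^J)$ rounded tuples. For each one, McDiarmid's inequality, applied to a tuple that rounds to it, shows that a given label has rounded sum above $3\Lambda/g$ with probability at most $e^{-2\Lambda d/g^2}\le m^{-2}$. Hence $J$ labels do so with probability at most $m^{-J}$. A union bound finishes the proof. ∎

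Fix such a code, and put
$$s_k=\Gamma^{k-1},\qquad r_k=g^2s_k,\qquad \ell_k=g^5s_k=\Lambda r_k .$$
A state is a pair $(x,\mathbf e)$, where $x\in\mathbb Z/\ell_L\mathbb Z$ is its *position* and $\mathbf e=(e_1,\dots,e_L)\in[m]^L$ is its *row*. At level $k$, the intervals $[jr_k,(j+1)r_k)$ are *blocks*, and $j\bmod\Lambda$ is the *index* of the block. The multiples of $\ell_k$ are *gates*.

Let $\delta$ be the shortest-path metric of the graph with the following edges.

- Changing the position by $\pm1$ costs $1$.
- At a gate of level $k$, changing the $k$th label costs $s_k$.
- Anywhere in a level-$k$ block of index $b$, changing the $k$th label from $e$ to $f$ costs $gs_k+r_kH(y_b(e),y_b(f))$.

There are $n=\ell_Lm^L$ states, so $\log n=\Theta(g^{15})$. Theorem 1 will follow from a work-based lower bound of $\Omega(g^{17})$ (Theorem 2) and an upper bound of $O(g^{16})$ (Theorem 3).

### 2.2 Bounding Costs from Below using Potential Functions

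Fix a $C$-competitive work-based algorithm. We examine it on work vectors indexed by *progress vectors* $z$, which assign a real number $z_{\mathbf e}\ge-2$ to every row. Let $\|\cdot\|$ denote distance to $0$ on the circle $\mathbb R/\ell_L\mathbb Z$, let $K=\mathrm{diam}(\delta)+6$, and set
$$U_z(x,\mathbf e)=K+3z_{\mathbf e}+2\|x-z_{\mathbf e}\|,\qquad W_z(i)=\min_j\{U_z(j)+\delta(i,j)\}.$$
A state $i$ is *tight* for $z$ if $U_z(i)=W_z(i)$. A tight state $(x,\mathbf e)$ has $\|x-z_{\mathbf e}\|<1$, since otherwise $U_z$ is smaller by $2$ at a neighbor. We write $p_{\mathbf e}$ for the mass of row $\mathbf e$, and $\partial_{\mathbf e}$ for $\partial/\partial z_{\mathbf e}$.

**Lemma 2.** *There are smooth functions $\Phi(z)\in\mathbb R$ and $\mathbf p(z)\in\Delta_n$, defined when all $z_{\mathbf e}>-1$, with the following properties.*

*(a) $0\le\Phi(z)\le3C\max_{\mathbf e}z_{\mathbf e}+\beta'$, where $\beta'$ does not depend on $z$.*

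*(b) Each state $(x,\mathbf e)$ in the support of $\mathbf p(z)$ is tight for some $z'$ with $\|z'-z\|_\infty\le1$. In particular, $\|x-z_{\mathbf e}\|\le2$.*

*(c) $\partial_{\mathbf e}\Phi\ge p_{\mathbf e}+h\cdot\partial_{\mathbf e}\mathbf p$ for every $h$ that is 1-Lipschitz on the support of $\mathbf p(z)$.*

*Proof.* We begin with unsmoothed functions. Let $\mathbf p(z)=\mathbf p(W_z)$. As in [1], let $\Phi(z)$ be the supremum of the algorithm's cost over request sequences that lead to $W_z$. The single request $U_z-W^0$ is such a sequence, and competitiveness gives (a).

If $z\le z'$, the request $U_{z'}-W_z$ takes $W_z$ to $W_{z'}$, and it is at least $z'_{\mathbf e}-z_{\mathbf e}$ throughout row $\mathbf e$. Thus
$$\Phi(z')-\Phi(z)\ \ge\ \mathrm{dist}(\mathbf p(z),\mathbf p(z'))+\sum_{\mathbf e}(z'_{\mathbf e}-z_{\mathbf e})\,p_{\mathbf e}(z').\tag{1}$$
The request $U_z-W_z$ can be repeated forever without changing $W_z$. So $\mathbf p(z)$ is supported on tight states.

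All nonzero distances are at least $1$. By (1), both $\Phi$ and $\Phi+p_i$, for each state $i$, are therefore coordinatewise nondecreasing, and hence Lebesgue measurable. Convolve $\Phi$ and $\mathbf p$ with a smooth probability density supported in the unit $\ell_\infty$ ball. This gives (b), preserves (a) with a larger $\beta'$, and preserves (1) by convexity.

Differentiating (1) gives (c) for globally 1-Lipschitz $h$. Finally, $\partial_{\mathbf e}p_i=0$ wherever $p_i=0$, and a 1-Lipschitz function on the support extends to the whole space. ∎

Property (c) charges each row separately for the movement it causes, with no cancellation between rows. This is the weakness that we exploit.

### 2.3 A Random Path through the Work Vectors

Put $k_0=2000g^4$ and $C_1=1$. For $2\le k\le L$, let
$$\epsilon_k=\frac{17}{k_0+k},\qquad \nu_k=30\epsilon_kg^{-8},\qquad C_k=(1+\epsilon_k)C_{k-1}.$$
Then $C_k$ lies between $\frac12(1+k/k_0)^{17}$ and $(1+k/k_0)^{17}$, so
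$$2g^{-5}\le\epsilon_k\le g^{-4}/110,\qquad C_k\epsilon_k^2\le10^{-5}g^7,\qquad C_L=\Omega(g^{17}).\tag{2}$$

**One level.** Fix $k\ge2$, drop it from the notation, and fix angles $\theta=(\theta_{ba})$. Let $I_b=[(b+\frac13)r,(b+\frac23)r)$ be the middle third of block $b$, and let $\lambda_b(t)$ be the length of $I_b\cap[0,t]$. For $0\le t\le\ell$, define
$$\psi_e(t)=(1+\epsilon)t-\nu\sum_{b,a}\lambda_b(t)\cos(\theta_{ba}-y_{ba}(e)).$$
Define $\phi_e$ on $[0,\infty)$ as follows. Set $\phi_e(0)=0$. For every gate $G\geq 0$, set
$$\phi_e(G+t)=G+\min\{\psi_e(t),\ell\}\qquad(r/3\le t\le\ell),$$
and interpolate linearly on $[G,G+r/3]$.

By (2), $\nu d\le1/2$ and $|\psi_e(t)-t|\le(1+10g)\epsilon\ell\le r/10$. So $\phi_e$ is continuous, nondecreasing and piecewise linear, and
$$|\phi_e(t)-t|\le r/10.\tag{3}$$
Time derivatives are taken from the right. At each time, one of three cases holds.

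- The level is *active* in block $b$, meaning that $t\bmod\ell\in I_b$. Then $\phi_e'=1+\epsilon-\nu\sum_a\cos(\theta_{ba}-y_{ba}(e))\ge1/2$.
- The label is *waiting* at the next gate, meaning that $\psi_e(t\bmod\ell)\ge\ell$. This can happen only when $t\bmod \ell\ge \ell-r/10$.
- Otherwise $\phi_e'\ge1+\epsilon$. This includes the interpolated part, because $\phi_e(G)\le G$.

**All levels.** A *node* of level $k$ is a tuple $v=(e_{k+1},\dots,e_L)$, and the rows that extend it lie *below* it. Give every node independent uniform angles, and let $\phi^v_e$ be the resulting maps. For a row $\mathbf e$ and a time $t\ge0$, put
$$t_L=t,\qquad t_{k-1}=\phi^{(e_{k+1},\dots,e_L)}_{e_k}(t_k)\quad(k=L,\dots,2),\qquad z_{\mathbf e}(t)=t_1 .$$
The local time $t_k$ is common to all rows below a level-$k$ node, and depends only on the angles of higher nodes. Summing (3) over the lower levels gives
$$|z_{\mathbf e}-t_{k-1}|\le s_k/10.\tag{4}$$

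**Lemma 3.** *If some label of a row $\mathbf e$ is waiting at time $t$, then $p_{\mathbf e}(z(t))=0$.*

*Proof.* Suppose $e_k$ waits at the gate $G$, and drop the index $k$. Let $f$ be the label that Lemma 1(a) provides for the angles of this node. After the last active interval of the period,
$$\psi_f\le(1+\epsilon)\ell-\nu\cdot\frac r3\cdot\frac{g^{11}}5=\ell-\epsilon\ell\le\ell-2s .$$
Let $\mathbf f$ be $\mathbf e$ with $e_k$ replaced by $f$. By (4), $|z_{\mathbf e}-G|\le0.1s$ and $z_{\mathbf f}\le G-1.9s$.

Suppose $(x,\mathbf e)$ is tight for some $z'$ within distance $1$ of $z$. Then
$$U_{z'}(x,\mathbf e)\ge K+3G-0.3s-3,\qquad U_{z'}(G,\mathbf f)\le K+3G-1.9s+1 .$$
These values differ by at least $1.6s-4$, but the two states are within distance $1.1s+2$. Since $s\ge g^6$, this contradicts tightness. Now apply Lemma 2(b). ∎

**Theorem 2.** *Every work-based algorithm for $\delta$ has competitive ratio at least $C_L/3=\Omega(g^{17})$.*

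*Proof.* The algorithm can save service cost by favoring slow rows. We show that it pays the savings back in movement.

Fix $t$. For each row $\mathbf f$, telescoping gives
$$C_L-\dot z_{\mathbf f}=\sum_{k=2}^LC_{k-1}\,\dot t_k\,\bigl(1+\epsilon_k-\phi'_{f_k}(t_k)\bigr).$$
Multiply by $p_{\mathbf f}$ and sum. By Lemma 3, only active nodes can contribute positively, so
$$C_L-\sum_{\mathbf f}p_{\mathbf f}\dot z_{\mathbf f}\ \le\sum_{v\text{ active}}C_{k-1}\nu_k\dot t_k\sum_{\mathbf f\text{ below }v}\ \sum_ap_{\mathbf f}\cos(\theta_{ba}-y_{ba}(f_k)).\tag{5}$$
Here $k$, $b$ and $\theta$ are the level, the current block index and the angles of $v$.

*Integration by parts.* Fix $v$ and condition on the angles of all other nodes. This fixes $t_k$ and $\dot t_k$. Suppose $v$ is active, and write $S_a(e)=\sin(\theta_{ba}-y_{ba}(e))$ and $\lambda=\lambda_b(t_k\bmod\ell_k)\le r_k/3$.

For $\mathbf e$ below $v$, we have $z_{\mathbf e}=\chi(\phi_{e_k}(t_k))$, where $\chi$ is piecewise linear and does not depend on $\theta$. Comparing the chain rules in $\theta_{ba}$ and in $t$ gives
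$$\dot t_k\,\frac{\partial z_{\mathbf e}}{\partial\theta_{ba}}=\dot z_{\mathbf e}\,\frac{\nu_k\lambda S_a(e_k)}{\phi'_{e_k}}\qquad\text{almost everywhere}.$$
Indeed, both sides vanish if $\lambda=0$, and otherwise $\phi_{e_k}(t_k)$ almost surely avoids the breakpoints of $\chi$. Rows not below $v$ do not depend on $\theta$.

The mass $p_{\mathbf f}$ is Lipschitz and periodic in $\theta_{ba}$. Hence
$$\dot t_k\,\mathbb E\bigl[p_{\mathbf f}\cos(\theta_{ba}-y_{ba}(f_k))\bigr]=-\mathbb E\Bigl[S_a(f_k)\sum_{\mathbf e\text{ below }v}\dot z_{\mathbf e}\,\frac{\nu_k\lambda S_a(e_k)}{\phi'_{e_k}}\,\partial_{\mathbf e}p_{\mathbf f}\Bigr].$$
If $\mathbf e$ and $\mathbf f$ lie below the same active node of level $k$, define
$$h^k_{\mathbf e}(\mathbf f)=-\frac{C_{k-1}\nu_k^2\lambda}{\phi'_{e_k}}\sum_aS_a(e_k)S_a(f_k).$$
Otherwise let $h^k_{\mathbf e}(\mathbf f)=0$. Regard $h_{\mathbf e}=\sum_kh^k_{\mathbf e}$ as a function on states. Taking expectations in (5) now yields
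$$C_L\le\mathbb E\sum_{\mathbf e}\dot z_{\mathbf e}\,\bigl(p_{\mathbf e}+h_{\mathbf e}\cdot\partial_{\mathbf e}\mathbf p\bigr).\tag{6}$$

*The function $h_{\mathbf e}$ is 1-Lipschitz on the support of $\mathbf p$.* By (2),
$$C_{k-1}\nu_k^2\lambda d/\phi'_{e_k}\le600\,C_{k-1}\epsilon_k^2g^{-7}r_k\le r_k/100 .$$
In particular $|h^k_{\mathbf e}|\le r_k/100$. Take two states of the support at distance $\rho$, in distinct rows $\mathbf f$ and $\mathbf f'$. Let $k$ be the highest level at which the rows differ, so that $\rho\ge s_k$. The terms of $h_{\mathbf e}$ above level $k$ agree. The terms below level $k$ differ in total by at most $\sum_{j<k}r_j/50\le\rho/2$.

The level-$k$ terms both vanish unless the common node is active, say in block $b$. In that case they differ by at most $r_kH/50$, where $H=H(y_b(f_k),y_b(f'_k))$. By (3), (4) and Lemma 2(b), both positions lie in this block, at least $r_k/6$ from its ends. A path between the states that leaves the block has length at least $r_k/6$. A path that stays inside pays at least $r_kH$ to change the $k$th label. So $\rho\ge r_kH/6$, and the level-$k$ terms also differ by at most $\rho/2$.

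*Conclusion.* Since $\dot z\ge0$, Lemma 2(c) and (6) give $\mathbb E\,\frac{\mathrm d}{\mathrm dt}\Phi(z(t))\ge C_L$. Thus $\mathbb E\,\Phi(z(t))\ge C_Lt$. On the other hand, Lemma 2(a) and (3) give $\Phi(z(t))\le3C(t+r_L)+\beta'$. Let $t\to\infty$. ∎

## 3 A Better Algorithm via Lazy Regularization

We build the algorithm one level at a time. At level $k$ it must track the $k$th label of the offline solution, which is an experts problem with $m$ experts. Ordinary exponential weights moves mass a distance of order $r_k$ when it switches experts. We reduce the effective distance to $O(r_k/g)$.

### 3.1 Chaining and Mixing Strategies

We may assume that all request entries are at most $1$. To see this, split a request into equal parts, simulate the algorithm on the parts, and serve the original request at the cheapest distribution used for a part. Splitting does not increase OPT, and the real cost is at most the simulated cost.

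A *strategy* is an online algorithm that chooses its initial distribution for free, and answers each request by moving, serving, and moving again. The second move is only a convenience, since it can be postponed. A strategy confined to a set of diameter $D$ pays at most $2D+1$ per request. It *handles* a sequence $\sigma$ with budget $B$ if, started afresh on any contiguous subsequence of $\sigma$, it pays at most $B$.

The *chain* of strategies $\mathcal A_1,\dots,\mathcal A_N$ with budgets $B_1,\dots,B_N$ runs in *stages*. In stage $i$ it runs $\mathcal A_i$ until that strategy has paid more than $B_i$. It starts $\mathcal A_{i+1}$ on the next request. The last stage never ends.

Suppose $\mathcal A_i$ handles $\sigma_i$ with budget $B_i$, and run the chain on a contiguous subsequence of $\sigma_1\cdots\sigma_N$. By induction, $\mathcal A_i$ receives no request from $\sigma_1\cdots\sigma_{i-1}$, and so it can exceed its budget only after the input has passed $\sigma_i$. If any two consecutive strategies are confined to a common set of diameter $D$, the chain therefore handles $\sigma_1\cdots\sigma_N$ with budget $\sum_i(B_i+3D+1)$.

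A *clock* for a strategy is a number, computed online, that starts at $0$ and increases on each request by at least the cost paid. The next lemma adapts the method of Blum and Burch [17] for combining algorithms.

**Lemma 4.** *Suppose $M$ strategies have clocks $T_j$. Suppose that, between requests, the distributions of any two strategies $i,j$ are within distance $\mu+\kappa|T_i-T_j|$, where $\mu>0$ and $\kappa\ln(M/\eta)\le\eta$. Then some strategy that plays mixtures of them pays at most*
$$(1+O(\eta))\bigl(\min_jT_j+\mu\eta^{-1}\ln M\bigr).$$

*Proof.* Put $\tau=\mu/\eta$, $w_j=e^{-T_j/\tau}$, $Z=\sum_jw_j$ and $q=w/Z$. Use mixing weights $p_j\propto(q_j-\eta/M)_+$, so that $p\le q/(1-\eta)$. On a request, compute the new values, marked by primes. Shift from $p$ to $p'$ at the strategies' old distributions, and then follow the strategies. Let $\Delta=\ln(Z/Z')$.

Since $Z/Z'=\sum_jq'_je^{(T'_j-T_j)/\tau}$, Jensen's inequality gives
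$$\sum_jq'_j(T'_j-T_j)\le\tau\Delta.\tag{7}$$
So following the strategies costs at most $\tau\Delta/(1-\eta)$.

Next, $\|q-q'\|_1\le2\Delta$, so the shifted mass is at most $\min\{1,4\Delta\}$. Every strategy involved in the shift has $\eta Z'/M\le w_j\le Z$. Their old clocks thus differ by at most $\tau(\Delta+\ln(M/\eta))$, and the shift costs at most $8\mu\Delta+\kappa\tau\Delta\le9\eta\tau\Delta$.

Finally, the sum of $\tau\Delta$ over all requests is at most $\min_jT_j+\tau\ln M$. ∎

### 3.2 Lazy Exponential Weights for a Single Level

For $1\le k\le L+1$, an integer $\gamma$ and labels $\mathbf e=(e_k,\dots,e_L)$, define a *region* $Q_k(\gamma,\mathbf e)$. It consists of the states that have these labels and whose position is within $4s_k$ of $\gamma s_k$. Its diameter is at most $9s_k$. Section 3.3 constructs strategies $\mathcal A_k(\gamma,\mathbf e)$ confined to these regions, and budgets $B_k\in[g^{16}s_k,g^{17}s_k]$.

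In this subsection we assume that these exist for some $k\le L$. We fix the labels above $k$, and drop them and $k$ from the notation.

An *itinerary* is a sequence of integers $\gamma_1,\dots,\gamma_N$ with $N\le\Gamma$ and $|\gamma_{i+1}-\gamma_i|\le1$. Let $b_i$ be the index of the block containing $\gamma_is$. The itinerary is *balanced* if $N\ge g^5$ and each index occurs at most $12N/\Lambda$ times among the $b_i$. The union of its regions, over all values of the $k$th label, has diameter at most $D=9\Gamma s$.

A sequence *fits* the itinerary if it can be written as $\sigma_1\cdots\sigma_N$ so that, for some label $e^*$, each $\mathcal A(\gamma_i,e^*)$ handles $\sigma_i$ with budget $B$. Parts may be empty. A contiguous subsequence of a fitting sequence also fits.

**Lemma 5.** *In each case below there is a strategy, confined to the itinerary's regions, that handles every fitting sequence with budget $(1+O(\eta))NB+\omega B$.*

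*(i) For every itinerary, $\omega=O(g)$.*

*(ii) If $\gamma_1s$ is a gate, $\omega=O(1+\max_i|\gamma_i-\gamma_1|)$.*

*(iii) If the itinerary is balanced, $\omega=0$.*

*Proof of (i) and (ii).* Let *expert* $e$ be the chain of $\mathcal A(\gamma_1,e),\dots,\mathcal A(\gamma_N,e)$, with all budgets equal to $B$. Its clock $T_e$ counts the costs of these strategies and of the switches between them. One request adds at most $30s$ to $T_e$, and a completed stage adds between $B$ and $B+30s$. Since $30sN\le B$, the expert's stage is within $2$ of $\iota(T_e)$, where
$$\iota(T)=\min\{N,\ 1+\lfloor\max(T,0)/B\rfloor\}.$$
On a fitting sequence, $T_{e^*}\le(N+1)B$.

For (i), apply Lemma 4 with $\mu=O(r)$ and $\kappa=O(s/B)=O(g^{-16})$. The additive term is $O(g^{17}s)=O(gB)$.

For (ii), the gate makes the diameter of the union $O(s)(1+\max_i|\gamma_i-\gamma_1|)$. Apply Lemma 4 with this $\mu$ and $\kappa=0$, noting that $s\eta^{-1}\ln m\le B$. ∎

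For (iii) we use the same experts, but treat their exponential weights as *capacities*. Only overflow is moved, and it goes to the nearest expert with room, as in greedy online transportation [18]. Experts involved in long transfers are penalized. Those penalized too much are put on a list and dealt with separately.

Set $\tau=4D=36g^6s$, so that $\tau\ln m=O(B)$. Set $P^*=K_0\eta NB=O(gB)$, for a constant $K_0$ chosen below. The algorithm keeps masses $p_e$, penalties $P_e$ and a reference value $\hat Z$. It uses the following quantities, with $w_e$ replaced by $0$ once $e$ is listed:
$$w_e=e^{-(T_e+P_e)/\tau},\quad Z=\sum_ew_e,\quad q_e=\frac{w_e}{\hat Z},\quad \mathrm{cap}_e=\bigl((1+2\eta)q_e-m^{-2}\bigr)_+ .$$
Let $S=-\tau\ln\hat Z$. The *current block index* is $b=b_{\iota(S)}$. For a nonempty set $F$ of labels, define two 1-Lipschitz functions from $Y$ to $[0,1]$:
$$h_F(y)=\min_{f\in F}H(y,y_b(f)),\qquad u_F=|h_F-\bar h_F| .$$

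---

**Algorithm 1**

Initially $p_e=1/m$, $P_e=0$, $\hat Z=m$, and the list is empty. On each request:

1. Compute the experts' new clocks. Call *Rebalance*, moving mass between the experts' old distributions.
2. Follow the experts, with masses $p_e$.
3. For each transfer in step 1, with mass $\alpha$ and set $F$, and for each of its two endpoints $e$, add $4r\alpha\,u_F(y_b(e))/q_e$ to $P_e$. Use the values of $q_e$ and $b$ from step 1.
4. List every new label with $P_e>P^*$. Halt if at least $J$ labels are listed. Otherwise call *Rebalance*.

*Rebalance.* If $Z<\hat Z/(1+\eta)$, set $\hat Z=Z$; this starts a new *batch*. Then, while some $e$ has $p_e>\mathrm{cap}_e$:

- let $F=\{f:p_f<\mathrm{cap}_f\}$, and choose $f\in F$ minimizing $H(y_b(e),y_b(f))$;
- transfer mass $\min\{p_e-\mathrm{cap}_e,\ \mathrm{cap}_f-p_f\}$ from $e$ to $f$.

---

Since $J<m$, we have $Z>0$ until the algorithm halts. During *Rebalance* the capacities sum to at least $(1+2\eta)/(1+\eta)-1/m>1$, so $F$ is nonempty. Each transfer brings an endpoint exactly to its capacity, so the loop terminates.

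*Proof of (iii).* We bound the cost of Algorithm 1, then the length of its list, and then account for the listed experts.

**Step 1: cost.** An expert that holds mass between requests, or takes part in a step-1 transfer, has $m^{-3}\le q_e\le1$. For a sender this holds because it held mass before, and its clock advanced by at most $30s$. Every such expert satisfies
$$S\le T_e+P_e\le S+3\tau\ln m,\qquad\text{and hence}\qquad|T_e-S|=O(gB).\tag{8}$$
Its stage is therefore within $O(g)$ of $\iota(S)$. Route a step-1 transfer from $e$ to $f$ through position $\gamma_{\iota(S)}s$. Its cost per unit of mass is at most $O(gs)+rH(y_b(e),y_b(f))$, and
$$H(y_b(e),y_b(f))=h_F(y_b(e))-h_F(y_b(f))\le u_F(y_b(e))+u_F(y_b(f)).\tag{9}$$

Let $\Delta_1$ be the decrease of $\ln Z$ in step 1, and let $\Delta_2$ be its decrease in steps 3 and 4. Overflow arises only from lost capacity, so the two calls of *Rebalance* move mass at most $2\Delta_1$ and $2\Delta_2$. The $O(gs)$ terms thus cost $O(\eta)\tau\Delta_1$. Step 2 costs at most $(1+2\eta)\tau\Delta_1$, as in (7). Step 4 costs at most $2D\Delta_2=\tau\Delta_2/2$.

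It remains to pay for the Hamming terms. Define the *traffic* of $e$ as the sum of $\alpha/q_e$ over its step-1 transfers. In one request, a receiver has traffic at most $2$. A sender whose clock advanced by $\xi\le30s$ has traffic at most $(1+2\eta)(e^{\xi/\tau}-1)\le2\xi/\tau$. So the increase $\pi_e$ of $P_e$ is at most $8r\le\tau$, and $1-e^{-\pi_e/\tau}\ge\pi_e/(2\tau)$. Consequently
$$\tau\Delta_2\ge\tfrac12\sum_eq_e\pi_e .$$
By (9), the right side is at least twice the total of the Hamming terms.

The request therefore costs at most $(1+O(\eta))\tau(\Delta_1+\Delta_2)$. For a suitable constant $K_1$, it follows that
$$\hat T=(1+K_1\eta)\,\tau\ln(m/Z)$$
is a clock for Algorithm 1 before it halts.

**Step 2: the list is short.** Take a fitting sequence. Consider the execution through the request on which $e^*$ is listed, the algorithm halts, or the input ends, whichever comes first. We claim that fewer than $J$ labels are listed, so that in fact there is no halt.

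At each step-1 transfer in this period,
$$-\tau\ln m\le S\le T_{e^*}+P_{e^*}\le(N+1)B+P^*.$$
These transfers thus belong to $g^{O(1)}$ batches. Let *epoch* $i$ consist of the batches with $\lfloor S/B\rfloor=i-1$. For $1\le i\le N$, epoch $i$ uses the index $b_i$. There are $O(g)$ other epochs.

We first show that each expert has traffic $O(B/\tau)$ per epoch, with a constant independent of $K_0$. By the first part of (8), the clock increments of the requests on which it sends add up to at most $B+3\tau\ln m+30s=O(B)$. This bounds its outgoing traffic. For incoming traffic, consider its relative spare capacity
$$\frac{(\mathrm{cap}_e-p_e)_+}{q_e}=\Bigl(1+2\eta-\frac{p_e+m^{-2}}{q_e}\Bigr)_+\in[0,2].$$
Receiving mass $\alpha$ lowers this quantity by $\alpha/q_e$. Neither sending mass nor losing weight raises it. Decreasing $\ln\hat Z$ by $\xi$ raises it by at most $2\xi$. So incoming traffic is at most $2+2B/\tau$ per epoch.

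Next, let $u_b$ be the pointwise maximum of the functions $u_F$ used for penalties in those epochs $1\le i\le N$ with $b_i=b$. Put $u_b=0$ if there are none. This function is 1-Lipschitz.

Within a batch, capacities only decrease. So $F$ only shrinks, and $h_F$ increases pointwise. Group the functions $h_F$ of a batch by the value of $\lfloor g\bar h_F\rfloor$. Each lies between the first and last functions of its group, whose means differ by less than $1/g$. Hence $u_b$ is at most $1/g$ plus the maximum of $g^{O(1)}$ functions $|h-\bar h|$ with $h$ 1-Lipschitz. By McDiarmid's inequality, this maximum exceeds $1/(2g)$ on at most a $g^{O(1)}e^{-d/(2g^2)}$ fraction of $Y$. Thus $\bar u_b\le2/g$.

Now apply Lemma 1(b) and balance. With fewer than $J$ exceptions, every label satisfies
$$\sum_{i=1}^Nu_{b_i}(y_{b_i}(e))\le48N/g.$$
Since $r/\tau=g\eta/36$, the traffic bound gives, for such a label,
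$$P_e\le K_2\,g\eta B\,\bigl(48N/g+O(g)\bigr),$$
where $K_2$ does not depend on $K_0$. Take $K_0=50K_2$. As $N\ge g^5$, we get $P_e\le P^*$ for large $g$. This proves the claim.

**Step 3: the listed experts.** For $1\le j\le J$, define a strategy $\mathcal B_j$. It imitates Algorithm 1, with clock $\hat T$, until the request on which the $j$th label $e$ is listed. It serves that request, moves to expert $e$, and adds $3D$ to its previous clock value. From then on it follows expert $e$ and uses the increments of $T_e$.

Between requests, the positions occupied by $\mathcal B_j$ are within $O(gs)$ of $\gamma_{\iota(T)}s$, where $T$ is its clock. Before the switch this follows from (8) and $|S-\tau\ln(m/Z)|=O(B)$. At the switch, (8) applies to $e$, because $e$ has just been penalized. After the switch the two clocks advance together. The factor $1+K_1\eta$ does no harm: for all $T,\xi\ge0$,
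$$|\iota((1+K_1\eta)T+\xi)-\iota(T+\xi)|\le K_1\eta N+1=O(g).$$
Lemma 4 therefore applies to the strategies $\mathcal B_j$, with $\mu=O(r)$ and $\kappa=O(s/B)$.

By Step 2, either some $\mathcal B_j$ switches to $e^*$, or $e^*$ is never listed and $\mathcal B_J$ never switches. In both cases some final clock is at most
$$(1+K_1\eta)(T_{e^*}+P^*+\tau\ln m)+3D=(1+O(\eta))NB,$$
where we used $\eta N\ge1$. The additive term of Lemma 4 is $O(r\eta^{-1}\ln J)=O(g^{16}s)=O(\eta NB)$. ∎

### 3.3 Extending to All Levels

It remains to show that the expensive case (i) is rarely needed. We charge it to the offline solution's label changes and to irregularities in its speed. The irregularities telescope over the levels.

**Theorem 3.** *The metric $\delta$ admits an $O(g^{16})$-competitive randomized algorithm.*

*Proof.* A *level-$k$ description* of the input consists of a partition into *pieces* $\sigma_1,\dots,\sigma_{N_k}$, integers $x_0,\dots,x_{N_k}$, and label vectors $\mathbf e^i=(e^i_k,\dots,e^i_L)$. We require that

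- the *speeds* $v_i=(x_i-x_{i-1})/s_k$ lie in $[-1,1]$;
- $\mathcal A_k(\gamma_i,\mathbf e^i)$ handles $\sigma_i$ with budget $B_k$, where $\gamma_i=\lfloor x_{i-1}/s_k\rfloor$.

A change of the $j$th label between pieces $i$ and $i+1$ has *toll* $s_j$ if $\ell_j$ divides $x_i$, and toll $gs_j$ otherwise. With $\Psi(v)=|v|+v^2$, the *energy* of the description is $E_k=s_k\sum_i\Psi(v_i)$. Descriptions are used only in the analysis. The strategies will not depend on them.

**The first level.** Let $\mathcal A_1(\gamma,\mathbf e)$ stay at the state $(\gamma,\mathbf e)$, and let $B_1=g^{16}$. View an optimal offline solution as a walk in the graph, and lift its positions to $\mathbb Z$. Start a new piece after every edge, and whenever the service cost of the current piece reaches $1$. Let $(x_{i-1},\mathbf e^i)$ be the state occupied during piece $i$, and put $x_{N_1}=x_{N_1-1}$. This is a level-1 description with $N_1\le\mathrm{OPT}+1$, $E_1\le2N_1$, and total toll at most OPT.

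**Handling a group of pieces.** Fix $k\le L$, and write $s=s_k$ and $B=B_k$. For a set $I$ of consecutive pieces with mean speed $\bar v$, define its *defect*
$$\mathrm{def}(I)=\sum_{i\in I}\Psi(v_i)-|I|\Psi(\bar v)\ \ge\ \sum_{i\in I}(v_i-\bar v)^2 .$$
By convexity, $\mathrm{def}(I)$ is at least the sum of the defects of the parts in any partition of $I$. Let $\mathrm{toll}(I)$ be the total toll of the level-$k$ changes inside $I$.

Suppose that $|I|\le\Gamma$ and that the labels above $k$ are constant on $I$. Split $I$ into maximal *runs* on which the $k$th label is constant. The requests of a run fit its itinerary. Choose a strategy from Lemma 5 for each run $R$ as follows.

1. If $R$ begins or ends at an end of $I$, or at a change of toll $gs$, use (i). In the remaining cases, $R$ begins and ends at gates.
2. If these gates are the same point of $\mathbb Z$, use (ii). Here $\bar v=0$, so $\mathrm{def}(R)\ge\sum_{i\in R}|v_i|$, and $\omega=O(1+\mathrm{def}(R))$.
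3. If the gates differ and $\mathrm{def}(R)>g$, use (i). Then $\omega=O(\mathrm{def}(R))$.
4. If the gates differ and $\mathrm{def}(R)\le g$, use (iii).

We check that the itinerary in the last case is balanced. If the run has $N$ pieces, then $N|\bar v|=jg^5$ for an integer $j\ge1$. So $N\ge g^5$ and $|\bar v|\ge1/g$. By Cauchy–Schwarz, within the run,
$$|x_{i+t}-x_i-t\bar vs|\le s\sqrt{tg}.$$
If $x_i$ and $x_{i+t}$ lie in the same block of $\mathbb Z$, then
$$t|\bar v|\le g^2+\sqrt{tg}\le g^2+t|\bar v|/2+g^2/2.$$
Hence a block contains at most $4g^2/|\bar v|$ of the $x_i$. Moreover, all the $x_i$ lie within $g^{3.5}s<\ell_k$ of the segment between the two gates, so at most $j+2\le3j$ blocks of each index are visited. Each index therefore occurs at most $12jg^2/|\bar v|=12N/\Lambda$ times.

Chain the chosen strategies. There are at most $1+\mathrm{toll}(I)/s$ runs, and chaining adds at most $B$ for each. Define
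$$\mathrm{load}(I)=|I|+K_3\bigl(\mathrm{toll}(I)/s+\mathrm{def}(I)\bigr),$$
where $K_3$ is a sufficiently large constant. Since $\eta|I|\le g$, the chain handles the requests of $I$ with budget $(\mathrm{load}(I)+O(g))B$.

**The next strategies.** The chain is determined by the higher labels and a *plan*, which consists of an itinerary, its division into runs, and an applicable case of Lemma 5 for each run. Given an integer $\gamma$, there are $e^{O(\Gamma)}$ plans with $\lfloor\gamma_1/\Gamma\rfloor=\gamma$. For higher labels $\mathbf e$, their chains are all confined to $Q_{k+1}(\gamma,\mathbf e)$.

Let $\mathcal A_{k+1}(\gamma,\mathbf e)$ mix these chains by Lemma 4, with $\mu=9\Gamma s$, $\kappa=0$, and costs as clocks. The additive term is $O(\Gamma^2s/\eta)=O(gB)$, and $g=\eta\Gamma$. Thus every group with constant higher labels and load at most $\Gamma$ is handled by the corresponding strategy with budget
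$$B_{k+1}=(1+K_4\eta)\Gamma B_k,$$
for an absolute constant $K_4$. Since $\eta L=1$, we have
$$g^{16}\le B_k/s_k\le e^{K_4}g^{16}\le g^{17}$$
at every level, as Section 3.2 requires.

**The next description.** From left to right, form groups by adding pieces for as long as the higher labels stay constant and the load stays at most $\Gamma$. These groups, with their endpoints, form a level-$(k+1)$ description. The changes of higher labels keep their tolls. By convexity and $\Psi(0)=0$,
$$E_{k+1}\le E_k-s_k\sum_I\mathrm{def}(I).$$

Adding one piece changes the defect by $O(1)$ and the load by $O(g)$. So a group has load at least $(1-O(\eta))\Gamma$, unless it is the last group or is ended by a change of a higher label. Let $n_j$ be the number of level-$j$ changes, and let $\mathrm{toll}_j$ be their total toll. Summing the loads gives
$$(1-O(\eta))\,N_{k+1}s_{k+1}\le N_ks_k+K_3(\mathrm{toll}_k+E_k-E_{k+1})+s_{k+1}\Bigl(1+\sum_{j>k}n_j\Bigr).$$

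Iterate this over the $L=1/\eta$ levels. The factors $1-O(\eta)$ lose only a constant in total, and the energy differences are nonnegative and telescope. Also,
$$\sum_ks_{k+1}\sum_{j>k}n_j\le2\sum_jn_js_j\le2\,\mathrm{OPT}.$$
Therefore $N_{L+1}s_{L+1}=O(\mathrm{OPT}+s_{L+1})$.

**The algorithm.** The construction of $\mathcal A_k(\gamma,\mathbf e)$ depends on $\gamma$ only through $\gamma s_k\bmod\ell_L$. At level $L+1$ there are no labels, and $\ell_L$ divides $s_{L+1}$. So there is a single strategy $\mathcal A_{L+1}$. Run an endless chain of copies of it, each with budget $B_{L+1}$. At most $N_{L+1}$ copies are started, so the total cost, including the initial move, is
$$O(N_{L+1}B_{L+1})=O(g^{16})\,(\mathrm{OPT}+s_{L+1}).\qquad∎$$

Since $\log n=\Theta(g^{15})$, Theorems 2 and 3 together prove Theorem 1.

## 4 Conclusions and Open Problems

A randomized MTS algorithm can need more than the work vector to come within a constant factor of the optimal ratio. A work-based algorithm must reach the same distribution in whatever order the costs arrive, so an adversary can make it pay for each small increase separately. An algorithm with memory can absorb these increases locally.

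We have not optimized the exponent $1/15$, and the largest possible gap is open. It is also open whether an unbounded gap occurs on a natural family of metrics, such as trees. Finally, our lower bound does not cover mirror descent algorithms such as those of [9, 10, 11], which keep a state of their own. Is some algorithm of that kind within a constant factor of optimal on every metric?
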